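# Exact Limits of Mean Square Consensus over Stochastic Uncertain Networks with Hop-by-Hop Relaying

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine exactly how much multiplicative uncertainty a network of unstable single-input linear agents can tolerate when information travels one hop per time step. The graph may be directed and the variances may differ. For uncertain links, we consider all linear protocols in which the links measure one fixed output of the relative state, the agents relay their measurements without error, and an offset may be subtracted before the uncertainty acts. We give a necessary and sufficient condition for mean square consensus. It is stated through effective resistances in which distant links are discounted, and can be checked by linear matrix inequalities. Among agents with Mahler measure $M$, first-order agents are the hardest. On undirected and leader-follower graphs, some agent with measure $M$ reaches consensus if and only if $M^2-1$ is below the spanning tree packing number of the link signal-to-noise ratios. For uncertain input channels with ideal communication, we give a necessary and sufficient condition that covers nonlinear protocols as well.

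**Keywords:** consensus, multiplicative noise, fundamental limits, effective resistance, Mahler measure.

## 1 Introduction

Unstable agents can agree only if the network corrects their differences faster than these grow. Two special cases are well understood. Over ideal undirected links, a common static gain synchronizes single-input agents without stable modes exactly when their Mahler measure $M(A)$ is below a bound set by the Laplacian eigenratio [2]. Over one channel with multiplicative noise of variance $\sigma^2$, a single-input plant is mean square stabilizable by state feedback exactly when $\sigma^2(M(A)^2-1)<1$ [3].

Li and Chen [1] brought these cases together. They placed an independent multiplicative uncertainty on every link, or on every control input, and asked for the limit beyond which consensus is unattainable. They obtained sufficient conditions for a common static gain and left open how conservative these are when $M(A)>1$. A limit of the network itself should also hold for agent-dependent gains, memory and time variation.

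In this paper we find such limits. We keep the speed at which the protocol of [1] spreads information, one hop per step, and let the agents use everything that can reach them at this speed. Our contributions are as follows.

For uncertain links, Theorem 1 gives a necessary and sufficient condition for every stabilizable single-input agent, every graph with a directed spanning tree, and arbitrary variances. The protocols are linear and, as in [1], all links measure the same constant output of the relative state. Necessity holds for every such protocol. Sufficiency uses two features absent from [1]: error-free relaying of what has been measured, and offsets at the link inputs.

Theorem 2 shows exactly what the Mahler measure decides. On the undirected and leader-follower graphs of [1], all agents succeed below one constant, none succeeds from a second constant on, and in between the answer depends on the agent. The second constant is $\sqrt{1+\tau}$, where $\tau$ is the Tutte–Nash-Williams packing number of the signal-to-noise ratios. For first-order agents and equal variances we obtain closed forms on complete graphs and, in the limit, on Ramanujan graphs of large girth.

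For uncertain input channels, where communication is ideal as in [1], Theorem 3 gives the exact condition over all protocols with square-integrable inputs, linear or not.

Earlier work treats protocols of prescribed form. Integrators with relative-state-dependent noise are studied in [4], and general linear agents over fading or lossy channels in [5]–[8]. For nonidentical channels, the explicit consensusability conditions known to us are only sufficient outside special cases, such as the two first-order agents solved in [9]. Several of our tools come from elsewhere. Matrix-valued effective resistances describe static estimation from relative measurements [10]. Treating each noise source separately is standard under nested information [11], [12], and separable design of closed-loop responses is developed in [13]. In those settings the noise variances are given. Here they are generated by the protocol, and the limit comes from the resulting fixed-point problem.

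Section 2 collects preliminaries and Section 3 formulates the problem. Sections 4 and 5 treat uncertain links and uncertain inputs. Section 6 gives an example and Section 7 concludes.

## 2 Mathematical Preliminaries

### 2.1 Notation

Vector inequalities are entrywise, and matrix inequalities are in the semidefinite order. We write $x^+=\max\{x,0\}$, $\rho(\cdot)$ for the spectral radius, $\mathbf e_i$ for the coordinate vectors, and $M(A)=\prod_i\max\{1,|\lambda_i(A)|\}$.

Signals vanish at negative times and are identified with power series in the unit delay $\zeta$. For $\phi=\sum_t\phi_t\zeta^t$, put $\|\phi\|^2=\sum_t\phi_t^2$.

### 2.2 Graphs and Electrical Networks

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed graph with $N\ge2$ nodes. A link $e=(j,i)$ leads from $j$ to its receiver $h(e)=i$, and $b_e=\mathbf e_j-\mathbf e_i$. The length of a shortest directed path from $j$ to $i$ is $\operatorname{dist}(j,i)$, possibly infinite. A *root* is a node that reaches every node.

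An undirected edge is a pair of opposite links. A *leader-follower graph* has a root without incoming links, and the subgraph on the other nodes is undirected.

For positive numbers $\sigma_e^2$, define the packing number

$$\tau=\min_{\mathcal P}\frac{1}{|\mathcal P|-1}\sum_{e\in\partial\mathcal P}\sigma_e^{-2}.\tag{1}$$

Here $\mathcal P$ ranges over partitions of $\mathcal V$ into at least two parts, and $\partial\mathcal P$ is the set of links joining different parts. In the next lemma, link directions are ignored.

**Lemma 1.** *Let $\mathcal G$ be connected.*

*(a) (Kirchhoff; see [14].) Give link $e$ resistance $r_e>0$, and let $R_f(r)$ be the effective resistance between the ends of $f$. A spanning tree drawn with probability proportional to the product of its $r_e^{-1}$ contains $f$ with probability $R_f(r)/r_f$.*

*(b) (Tutte, Nash-Williams [15].) Some random spanning tree contains each link $e$ with probability at most $\sigma_e^{-2}/\tau$.*

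### 2.3 Monotone Maps

The following alternative is a form of the Collatz–Wielandt principle [16].

**Lemma 2.** *Let each component of $G:\mathbb R_+^m\to\mathbb R_+^m$ be an infimum of linear functions with nonnegative coefficients. Then exactly one of the following holds:*

*(i) $G(r)<r$ for some $r>0$;*

*(ii) $G(r)\ge r$ for some nonzero $r\ge0$.*

**Proof.** The map $G$ is monotone, homogeneous, concave and upper semicontinuous. Suppose $r$ satisfies (i) and $r'$ satisfies (ii). Scale $r'$ so that $r'\le r$, with equality in some coordinate $f$. Then $r'_f\le G_f(r')\le G_f(r)<r_f$, a contradiction.

Now put $r^0=0$ and $r^{t+1}=G(r^t)+\mathbf 1$. This sequence is nondecreasing. If it is bounded, its limit $r$ is positive, so $G$ is continuous there and $r=G(r)+\mathbf 1$. This gives (i). If it is unbounded, divide $r^t\le G(r^t)+\mathbf 1$ by $\|r^t\|$ and pass to a convergent subsequence. Upper semicontinuity gives (ii). ∎

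## 3 Uncertain Links and Problem Formulation

The agents obey

$$x_i(k+1)=Ax_i(k)+Bu_i(k),\qquad x_i\in\mathbb R^n,\quad u_i\in\mathbb R.\tag{2}$$

**Assumption 1.** The pair $(A,B)$ is stabilizable and $M=M(A)>1$.

**Assumption 2.** The graph $\mathcal G$ has a root.

Let $K$ be a constant row vector. Link $e=(j,i)$ delivers to agent $i$ the signal

$$y_e(k)=[1+\Delta_e(k)]\,[o_e(k)-p_e(k)],\qquad o_e(k)=K[x_j(k)-x_i(k)],\tag{3}$$

where $p_e$ is an offset supplied by the two ends. The agents have no other measurements.

**Assumption 3.** The variables $\Delta_e(k)$ are independent over $e$ and $k$, with mean zero and variance $\sigma_e^2>0$.

Measurements are relayed along the links at one hop per step. Thus agent $i$ can form at time $k$ any element of

$$\mathcal Y_i(k)=\operatorname{span}\{y_e(l):\ l\le k-\operatorname{dist}(h(e),i)\}.$$

The coefficients are deterministic and independent of the initial states, but otherwise arbitrary. Before link $f=(j,i)$ is used at time $k$, its ends can supply any element of

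$$\mathcal Z_f(k)=\mathcal Y_i(k-1)+\mathcal Y_j(k-1)=\operatorname{span}\{y_e(l):\ l\le k-d_{fe}\},$$

where

$$d_{fe}=1+\min\{\operatorname{dist}(h(e),i),\ \operatorname{dist}(h(e),j)\}.$$

Note that $d_{ff}=1$ and that every finite $d_{fe}$ is at most $N$. Since both ends of $e$ reach $h(e)$ within one step,

$$d_{fe'}\le d_{fe}+d_{ee'},\qquad \mathcal Z_e(l)\subseteq\mathcal Y_{h(e)}(l)\subseteq\mathcal Z_f(k)\ \text{ for } l\le k-d_{fe}.\tag{4}$$

An *admissible protocol* consists of a row $K$ and choices $u_i(k)\in\mathcal Y_i(k)$ and $p_f(k)\in\mathcal Z_f(k)$. It achieves *mean square consensus* if $\mathbf E\|x_i(k)-x_j(k)\|^2\to0$ for all $i,j$ and all initial states. The agents are *consensusable* if such a protocol exists.

**Remark 1.** The protocol of [1] is the case $p_e=0$, $u_i=-\alpha\sum_{h(e)=i}y_e$. Link weights, time-varying step sizes and agent-dependent filters at the receivers are also admissible. The model fits relative sensors with an adjustable zero point, combined with a digital channel between neighbors. Relaying does not bypass the uncertainty, because agents can pass on only what they have measured through (3).

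## 4 Consensus over Uncertain Links

### 4.1 General Directed Graphs

Split the state space into the invariant subspaces for $|\lambda|>1$ and $|\lambda|\le1$. Let $A_u,B_u,K_u$ be the parts of $A,B,K$ on the first subspace, which has dimension $n_u$. The pair $(A_u,B_u)$ is controllable, so

$$W_d=\sum_{t\ge d}A_u^{-t}B_uB_u^\top(A_u^{-t})^\top>0,\qquad d\ge1.$$

For $r\in\mathbb R_+^{\mathcal E}$, define

$$F_f(r)=\min\Big\{\sum_e r_e\,c_e^\top W_{d_{fe}}^{-1}c_e:\ \sum_e b_e\otimes c_e=b_f\otimes B_u\Big\},\tag{5}$$

where $c_e\in\mathbb R^{n_u}$ and the sums run over the links with $d_{fe}<\infty$. This is the least energy of a vector-valued flow between the ends of $f$. The resistance of a link grows with the time its measurements need to reach $f$.

The next lemma converts flows into filters. Put $\chi(\zeta)=\det(I-\zeta A)$.

**Lemma 3.** *Let $\pi$ be a polynomial, $c=\pi(A_u^{-1})B_u$ and $d\ge1$.*

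*(a) If $\zeta^d$ divides $\pi$, then $\|\pi\|^2\ge c^\top W_d^{-1}c$.*

*(b) For each $\varepsilon>0$ there is a polynomial $\phi\equiv\pi\pmod\chi$, divisible by $\zeta^d$, with $\|\phi\|^2\le c^\top W_d^{-1}c+\varepsilon$.*

**Proof.** The least-norm solution of $\sum_{t\ge d}\phi_tA_u^{-t}B_u=c$ is $\phi_t^*=B_u^\top(A_u^{-t})^\top W_d^{-1}c$. Its squared norm is $c^\top W_d^{-1}c$, which proves (a).

Since $\chi(0)=1$, some polynomial $\pi'\equiv\pi\pmod\chi$ is divisible by $\zeta^d$. The vector $B_u$ is cyclic for $A_u^{-1}$, whose minimal polynomial is a constant multiple of $\chi_u(\zeta)=\det(I-\zeta A_u)$. As $(\phi^*-\pi')(A_u^{-1})B_u=0$, we have $\phi^*-\pi'=\zeta^d\chi_u g$ with $g$ in the Hardy space $H^2$.

The polynomial $\chi/\chi_u$ has no zero in the open unit disc. It is therefore outer, and its polynomial multiples are dense in $H^2$. Choose a real polynomial $q$ with $q\chi/\chi_u$ close to $g$. Then $\phi=\pi'+\zeta^d\chi q$ is close to $\phi^*$. ∎

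For $c\in\mathbb R^{n_u}$, let $\pi_c$ be the unique polynomial of degree less than $n_u$ with $\pi_c(A_u^{-1})B_u=c$. It is linear in $c$, and $\pi_{B_u}=1$.

**Theorem 1.** *Under Assumptions 1–3, the following are equivalent.*

*(a) Some admissible protocol achieves mean square consensus.*

*(b) There is $r>0$ such that*

$$\sigma_f^2F_f(r)<r_f\quad\text{for all } f\in\mathcal E.\tag{6}$$

*(c) No nonzero $r\ge0$ satisfies $\sigma_f^2F_f(r)\ge r_f$ for all $f\in\mathcal E$.*

*When these hold, any $K$ with $(A,K)$ detectable can be used. The protocol can be taken time-invariant and finite-dimensional, with all relative states, inputs and link signals decaying exponentially in mean square.*

**Proof.** Lemma 2 shows that (b) and (c) are equivalent. Write $s_e=o_e-p_e$ and $w_e(k)=\Delta_e(k)s_e(k)$, so that $y_e=s_e+w_e$. By Assumption 3, the variables $w_e(k)$ have mean zero and are mutually orthogonal, and

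$$\mathbf Ew_e(k)^2=\sigma_e^2\,\mathbf Es_e(k)^2.\tag{7}$$

*(a) implies (c).* Suppose that a nonzero $r\ge0$ satisfies $\sigma_f^2F_f(r)\ge r_f$ for all $f$, and take any admissible protocol.

If $(A_u,K_u)$ is unobservable, start one agent at a nonzero unobservable unstable vector and the others at zero. All measurements and inputs vanish, and consensus fails. So assume that $(A_u,K_u)$ is observable.

Take random initial states in the unstable subspace. Let their stacked coordinates $\theta$ have mean zero and identity covariance, and be independent of the uncertainties. By linearity, it suffices to show that consensus fails for this choice. Each $w_e(k)$ is orthogonal to $\theta$. For all integers $k$, put

$$\eta_e(k)=b_e^\top\otimes K_uA_u^k.$$

The past inputs of both ends of $f$ belong to $\mathcal Z_f(k)$. Hence $o_f(k)$ and $s_f(k)$ lie in $\eta_f(k)\theta+\mathcal Z_f(k)$. Induction on $k$, using (4), then gives

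$$\mathcal Z_f(k)\subseteq\operatorname{span}\{\eta_e(l)\theta+w_e(l):\ 0\le l\le k-d_{fe}\}.\tag{8}$$

Let $S_f$ be the span of all rows $\eta_e(k)$ with $d_{fe}<\infty$. By observability, it is already spanned by the corresponding rows $\eta_e(-l)$ with $N<l\le N+n$. So there is $\varepsilon>0$ such that, for every $f$, each $\eta\in S_f$ can be written with these rows as

$$\eta=\sum_{e,l}\psi_{e,l}\,\eta_e(-l),\qquad \varepsilon\sum_{e,l}r_e\psi_{e,l}^2\le\|\eta\|^2.\tag{9}$$

**Claim 1.** *For all $k\ge0$ and all $f$, every $s\in\eta_f(k)\theta+\mathcal Z_f(k)$ satisfies $\mathbf Es^2\ge\varepsilon F_f(r)$.*

Assume the claim at all times $0\le l<k$. Then (7) gives $\mathbf Ew_e(l)^2\ge\varepsilon\sigma_e^2F_e(r)\ge\varepsilon r_e$. By (8), there are coefficients $\phi_{e,t}$, $d_{fe}\le t\le k$, such that

$$s=\eta\theta-\sum_{e,t}\phi_{e,t}w_e(k-t),\qquad \eta=\eta_f(k)-\sum_{e,t}\phi_{e,t}\eta_e(k-t)\in S_f.$$

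Expand $\eta$ as in (9) and append the coefficients $\phi_{e,k+l}=\psi_{e,l}$. The resulting polynomials $\phi_e$ are divisible by $\zeta^{d_{fe}}$, and orthogonality gives

$$\mathbf Es^2\ge\varepsilon\sum_e r_e\|\phi_e\|^2.$$

They also satisfy $\sum_{e,t}\phi_{e,t}\eta_e(k-t)=\eta_f(k)$. Thus each entry $q$ of the polynomial vector $\sum_e\phi_eb_e-b_f$ has $K_uq(A_u^{-1})=0$, and observability forces $q(A_u^{-1})=0$. Consequently $c_e=\phi_e(A_u^{-1})B_u$ is feasible in (5). Lemma 3(a) now proves the claim.

Choose $f$ with $r_f>0$. By Claim 1, $\mathbf Eo_f(k)^2\ge\varepsilon r_f/\sigma_f^2$ for every $k$, so consensus fails.

*(b) implies (a).* The part of $A$ with $|\lambda|\ge1$ is cyclic, so a row $K$ with $(A,K)$ detectable exists. Fix any such row.

For each $f$, take a minimizer $(c_e)$ in (5). Then $\sum_e\pi_{c_e}b_e=b_f$. By Lemma 3(b) and (6), there are $\gamma<1$, polynomials $\phi_{fe}$ divisible by $\zeta^{d_{fe}}$, and polynomial vectors $g_f=(g_{fi})_{i\in\mathcal V}$ such that

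$$b_f-\sum_e\phi_{fe}b_e=\chi g_f,\qquad \sigma_f^2\sum_e r_e\|\phi_{fe}\|^2\le\gamma r_f.\tag{10}$$

Here $\phi_{fe}=0$ when $d_{fe}=\infty$. From (2),

$$\chi Kx_i=\nu u_i+\kappa_i,\qquad \nu=\zeta K\operatorname{adj}(I-\zeta A)B,\quad \kappa_i=K\operatorname{adj}(I-\zeta A)x_i(0).$$

Choose the offsets

$$p_f=\sum_e\phi_{fe}(y_e+p_e)+\nu\sum_i g_{fi}u_i.\tag{11}$$

We check admissibility by induction on time. The first sum lies in $\mathcal Z_f(k)$ by (4). If $i$ is an end of $f$, its term in the second sum involves only past inputs, because $\zeta$ divides $\nu$.

For any other $i$, let $e$ be a link incident with $i$ that has the smallest $d_{fe}$. By (10) and $\chi(0)=1$, the polynomial $g_{fi}$ is divisible by $\zeta^{d_{fe}}$, or is zero if $d_{fe}=\infty$. Its term therefore involves only inputs $u_i(l-1)\in\mathcal Z_e(l)$ with $l\le k-d_{fe}$, and (4) applies again.

Since $y_e+p_e=o_e+w_e$, equations (10) and (11) give

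$$s_f=-\sum_e\phi_{fe}w_e+\sum_i g_{fi}\kappa_i,$$

whatever the inputs are. The last sum is a polynomial, so it vanishes after a finite time. Let $L$ bound the degrees of the $\phi_{fe}$. For large $k$, (7) and (10) yield

$$\max_f\frac{\mathbf Ew_f(k)^2}{r_f}\le\gamma\max_{1\le t\le L}\ \max_e\frac{\mathbf Ew_e(k-t)^2}{r_e}.$$

Hence $w$ and $s$ decay exponentially in mean square.

It remains to choose the inputs. Let agent 1 be a root and set $u_1=0$. For $i\ne1$, the difference $x_i-x_1$ obeys (2) with input $u_i$. The sum of $y_e+p_e$ along a path from 1 to $i$ equals $K(x_1-x_i)$ plus a sum of terms $w_e$. By (4), agent $i$ knows this signal with delay $N$.

The plant $(A,B,K)$ with this output delay is stabilizable and detectable. Let agent $i$ apply a stabilizing time-invariant output feedback controller to it. The loop is driven only by $w$, so $x_i-x_1$ and $u_i$ decay exponentially in mean square. So do $o_e$, $p_e=o_e-s_e$ and $y_e$. The protocol has finite memory because (11) is a finite recursion. ∎

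**Remark 2.** The inequality $\sigma_f^2F_f(r)\ge r_f$ says that the quadratic form

$$\sum_e r_ec_e^\top W_{d_{fe}}^{-1}c_e-\sigma_f^{-2}r_f\,t^2$$

is nonnegative on the subspace where $\sum_e b_e\otimes c_e=t\,b_f\otimes B_u$. This is a linear matrix inequality in $r$. After normalizing $\sum_e r_e=1$, consensus is impossible exactly when a semidefinite program in $|\mathcal E|$ scalar variables is feasible. When consensus is possible, the iteration in Lemma 2 converges to a solution of (6).

### 4.2 Undirected and Leader-follower Graphs

Let $R_f^M(r)$ be the ordinary effective resistance between the ends of $f$ when link $e$ has resistance $r_eM^{2(d_{fe}-1)}$. Links with $d_{fe}=\infty$ are removed. Consider the condition

$$\exists\,r>0:\qquad \sigma_f^2(M^2-1)R_f^M(r)<r_f\quad\text{for all } f.\tag{12}$$

Its left side is continuous and increasing in $M$, and vanishes at $M=1$. Hence, for $M>1$, (12) holds exactly when $M<M_*$. The constant $M_*>1$ depends only on the graph and the variances.

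**Theorem 2.** *Let Assumptions 2 and 3 hold, fix $M>1$, and consider the agents satisfying Assumption 1 with $M(A)=M$.*

*(a) All of them are consensusable if and only if $M<M_*$. For an agent with $n_u=1$, the condition $M<M_*$ is necessary and sufficient.*

*(b) If $\mathcal G$ is strongly connected or is a leader-follower graph, at least one of them is consensusable if and only if*

$$M^2<1+\tau.\tag{13}$$

**Proof.** We have $A_uW_1A_u^\top=W_1+B_uB_u^\top$. Taking determinants gives

$$B_u^\top W_1^{-1}B_u=M^2-1.\tag{14}$$

Therefore $A_uW_1A_u^\top\le M^2W_1$. Since $W_{d+1}=A_u^{-1}W_d(A_u^{-1})^\top$, it follows that

$$M^{-2(d-1)}W_1\le W_d\le W_1.$$

Insert either bound in (5) and use coordinates in which $W_1=I$. The minimization splits into scalar flow problems, and (14) gives

$$(M^2-1)R_f^1(r)\le F_f(r)\le(M^2-1)R_f^M(r).\tag{15}$$

The upper bound is an equality when $n_u=1$. With Theorem 1, this proves (a).

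The lower bound is attained by the agent of order $N$ defined by

$$A\mathbf e_t=\mathbf e_{t+1}\ (t<N),\qquad A\mathbf e_N=M\mathbf e_1,\qquad B=\mathbf e_1.\tag{16}$$

Indeed, $M(A)=M$, every $W_d$ is diagonal, and $B^\top W_d^{-1}B=M^2-1$ for $d\le N$. It suffices to take $c_e$ equal to $B$ times the electrical current through $e$.

Under the hypothesis of (b), $R_f^1$ equals the resistance $R_f$ of Lemma 1. In a strongly connected graph, no link is removed. In a leader-follower graph, the removed links belong to other components of the followers. These are attached only at the leader and carry no current.

Thus some agent is consensusable exactly when

$$\exists\,r>0:\qquad (M^2-1)\frac{R_f(r)}{r_f}<\sigma_f^{-2}\quad\text{for all } f.\tag{17}$$

Every spanning tree has at least $|\mathcal P|-1$ links in $\partial\mathcal P$. Summing (17) over $\partial\mathcal P$ and applying Lemma 1(a) gives (13).

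Conversely, assume (13). Let $\mu_e$ be the probabilities in Lemma 1(b), so that $(M^2-1)\mu_e<\sigma_e^{-2}$. As in the maximum entropy construction of [17], consider

$$\Psi(z)=\log\sum_{\mathcal T}\exp\Big(\sum_{e\in\mathcal T}z_e\Big)-\sum_e\mu_ez_e,$$

where $\mathcal T$ ranges over spanning trees. This function is nonnegative, because $\mu$ is an average of indicator vectors of trees. Being smooth and bounded below, it has points with arbitrarily small gradient.

With $r_e=\exp(-z_e)$, Lemma 1(a) shows that the gradient has entries $R_f(r)/r_f-\mu_f$. Hence (17) holds. ∎

**Remark 3.** Condition (13) is necessary for the protocol of [1], for every gain and every choice of link weights. On an undirected tree, the two bounds in (15) coincide. Every agent on such a tree is then consensusable exactly when $M^2-1<\sigma_{(i,j)}^{-2}+\sigma_{(j,i)}^{-2}$ on each edge. Thus the limit does not deteriorate along a long path, although the eigenratio tends to zero.

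When all variances equal $\sigma^2$, the choice $r=\mathbf 1$ in Theorem 1 gives a simple test. Consensus is possible if $\sigma^2\max_fF_f(\mathbf 1)<1$, and impossible if $\sigma^2\min_fF_f(\mathbf 1)\ge1$.

**Corollary 1.** *Let Assumptions 1 and 3 hold with $n_u=1$ and all variances equal to $\sigma^2$.*

*(a) On the complete graph, the agents are consensusable if and only if*

$$\sigma^2(M^2-1)<2+\tfrac12(1+M^{-2})(N-2).$$

*(b) Let $q\ge2$. Consider a sequence of connected undirected $(q+1)$-regular graphs whose girth tends to infinity and whose nonzero Laplacian eigenvalues lie in $[(\sqrt q-1)^2,(\sqrt q+1)^2]$, such as the nonbipartite Ramanujan graphs of [18]. Put*

$$\Lambda=2+\tfrac12(1+M^{-2})(q-M^2)^+.$$

*On all sufficiently late graphs of the sequence, consensus is possible if $\sigma^2(M^2-1)<\Lambda$, and impossible if $\sigma^2(M^2-1)>\Lambda$.*

**Proof.** It suffices to evaluate $R_f^M(\mathbf 1)$. Call the distance from a node to the ends of $f$ its *level*, and merge the two links of each edge. The edge of $f$ has conductance 2. An edge between levels $t$ and $t+1$ has conductance $M^{-2t}(1+M^{-2})$.

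In the complete graph, the edge of $f$ is in parallel with $N-2$ paths of two edges. By symmetry the other edges carry no current. This proves (a).

For (b), we show that $R_f^M(\mathbf 1)\to1/\Lambda$ uniformly in $f$. Fix $\ell\ge1$. For large girth, the nodes of level at most $\ell$ span a tree. Shorting together all nodes of level at least $\ell$ gives $R_f^M(\mathbf 1)\ge\bar R_\ell$, where

$$\frac1{\bar R_\ell}=2+\frac{1+M^{-2}}{2\sum_{t=0}^{\ell-1}M^{2t}q^{-t-1}}\longrightarrow\Lambda\qquad(\ell\to\infty).$$

If $M^2\ge q$, the bound $R_f^M(\mathbf 1)\le1/2$ completes the proof.

Let $M^2<q$. Viewed in the original graph, the optimal unit flow of the shorted network leaves a surplus $\mu$ at level $\ell$. It satisfies $\mathbf 1^\top\mu=0$ and $\|\mu\|^2\le2q^{-\ell}$. Let $\mathcal L=\mathcal D\mathcal D^\top$ be the Laplacian, with incidence matrix $\mathcal D$. The flow $\mathcal D^\top\mathcal L^\dagger\mu$ removes the surplus.

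We bound this flow by a Chebyshev expansion, as in [19]:

$$\frac1{q+1-2\sqrt q\cos\vartheta}=\frac1{q-1}\Big(1+2\sum_{t\ge1}q^{-t/2}\cos t\vartheta\Big).$$

It gives $\mathcal L^\dagger\mu=\sum_tP_t(\mathcal L)\mu$, with $\deg P_t=t$ and $\|P_t(\mathcal L)\mu\|\le2q^{-t/2}\|\mu\|$. The flow $\mathcal D^\top P_t(\mathcal L)\mu$ uses only edges with an end of level at most $\ell+t$. These have resistance at most $M^{2(\ell+t)}$. The triangle inequality in the energy norm yields

$$R_f^M(\mathbf 1)^{1/2}\le\bar R_\ell^{1/2}+C\sum_{t\ge0}(M/\sqrt q)^{\ell+t},$$

where $C$ depends only on $q$. The last sum tends to zero as $\ell\to\infty$. ∎

**Remark 4.** Part (b) shows a transition at $M^2=q$. Below it, distant measurements multiply faster than their delay devalues them. Above it, these optimal expanders are asymptotically no better than one of their spanning trees.

## 5 Consensus with Uncertain Input Channels

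We now turn to the second model of [1]. Communication is ideal, and the input of (2) is

$$u_i(k)=[1+\Delta_i(k)]\,v_i(k).\tag{18}$$

**Assumption 4.** The variables $\Delta_i(k)$ are independent over $i$ and $k$, with mean zero and variance $\sigma_i^2>0$.

Each agent knows its own state and the current states of its in-neighbors, and relays its information at one hop per step. Put $\delta_{ji}=\max\{1,\operatorname{dist}(j,i)\}$. In this section, a *protocol* makes $v_i(k)$ an arbitrary measurable function of

$$\{x_j(l):\ l\le k+1-\delta_{ji}\},\tag{19}$$

subject only to $\mathbf Ev_i(k)^2<\infty$.

For $r\in\mathbb R_+^N$, define

$$H_j(r)=\min_c\sum_{i:\,\delta_{ji}<\infty}r_i\,(c-1_{i=j}B_u)^\top W_{\delta_{ji}}^{-1}(c-1_{i=j}B_u).\tag{20}$$

Here $c$ ranges over $\mathbb R^{n_u}$ if $j$ is a root, and $c=0$ otherwise. The vector $c$ is the part of a disturbance at agent $j$ that the whole network follows. Agent $j$ cancels the rest.

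**Theorem 3.** *Under Assumptions 1, 2 and 4, some protocol achieves mean square consensus if and only if there is $r>0$ such that*

$$\sigma_j^2H_j(r)<r_j,\qquad j=1,\dots,N.\tag{21}$$

*In that case a linear protocol achieves it exponentially fast.*

**Proof.** Put $w_j(k)=\Delta_j(k)v_j(k)$, so that $u_j=v_j+w_j$. The variables $w_j(k)$ have mean zero and are mutually orthogonal, and $\mathbf Ew_j(k)^2=\sigma_j^2\mathbf Ev_j(k)^2$. The delays $\delta_{ji}$ satisfy the triangle inequality.

*Sufficiency.* Let $c_j$ attain the minimum in (20). By Lemma 3(b), there are $\gamma<1$ and polynomials $\phi_{ji}$, divisible by $\zeta^{\delta_{ji}}$ and zero when $\delta_{ji}=\infty$, such that

$$\phi_{ji}+1_{i=j}\equiv\pi_{c_j}\pmod\chi,\qquad \sigma_j^2\sum_i r_i\|\phi_{ji}\|^2\le\gamma r_j.\tag{22}$$

Let agent 1 be a root and set $\bar v_1=0$. For $i\ne1$, consider (2) started at $x_i(0)-x_1(0)$. Let $\bar v_i$ be a finitely supported input, beginning after time $N$ and linear in this initial state, that steers the modes with $|\lambda|\ge1$ to zero. Set

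$$v_i=\bar v_i+\sum_j\phi_{ji}w_j.$$

This uses only (19). For $l\le k-\delta_{ji}$, agent $i$ recovers $u_j(l)$ from $x_j(l)$ and $x_j(l+1)$, and it knows all the arguments of $v_j(l)$.

Let $L$ bound the degrees of the $\phi_{ji}$, and choose $\beta>1$ with $\gamma\beta^L<1$. By orthogonality and (22), the sums $S_T=\sum_{k\le T}\beta^k\sum_ir_i\mathbf Ev_i(k)^2$ satisfy

$$S_T\le\text{const}+\gamma\beta^LS_T.$$

They are therefore bounded, and $w$ decays exponentially in mean square.

By (22), the filter from $w_j$ to $u_i-u_1$ is a multiple of $\chi$. Thus $x_i-x_1$ is a finite impulse response of $w$ plus an exponentially decaying deterministic term.

*Necessity.* If (21) has no solution, Lemma 2 provides a nonzero $r\ge0$ with $\sigma_j^2H_j(r)\ge r_j$ for all $j$. Fix a protocol, an initial state and a horizon $T$. Let $z_i$ be the unstable part of $x_i$.

For each $(j,l)$ with $l<T$ and $\mathbf Ew_j(l)^2>0$, define

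$$\phi_i^{jl}=\sum_{k=l+1}^{T-1}\frac{\mathbf E[v_i(k)w_j(l)]}{\mathbf Ew_j(l)^2}\,\zeta^{k-l}.$$

By (19) and induction, $v_i(k)$ does not depend on $\Delta_j(l)$ when $k<l+\delta_{ji}$. It is then orthogonal to $w_j(l)$. So $\zeta^{\delta_{ji}}$ divides $\phi_i^{jl}$, and $\phi_i^{jl}=0$ if $\delta_{ji}=\infty$. Bessel's inequality gives

$$\sum_{k<T}\sum_ir_i\mathbf Ev_i(k)^2\ge\sum_{k<T}\sum_ir_i(\mathbf Ev_i(k))^2+\sum_{j,l}\mathbf Ew_j(l)^2\sum_ir_i\|\phi_i^{jl}\|^2.\tag{23}$$

The coefficient of $w_j(l)$ in the orthogonal projection of $z_i(T)$ is

$$X_i^{jl}=A_u^{T-1-l}\big[1_{i=j}I+\phi_i^{jl}(A_u^{-1})\big]B_u.$$

Choose an agent $i_0$, not reachable from $j$ if such an agent exists. By controllability,

$$X_{i_0}^{jl}-X_i^{jl}=\sum_{t=N+1}^{N+n}\psi_{i,t}A_u^{-t}B_u,$$

where the coefficients are a fixed linear function of the left side. They vanish for agents not reachable from $j$.

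Append $\sum_t\psi_{i,t}\zeta^{T-1-l+t}$ to $\phi_i^{jl}$ and call the result $\tilde\phi_i$. Then

$$\tilde\phi_i(A_u^{-1})B_u=c-1_{i=j}B_u,\qquad c=A_u^{-(T-1-l)}X_{i_0}^{jl},$$

and $c=0$ if $j$ is not a root. By Lemma 3(a),

$$\sum_ir_i\|\phi_i^{jl}\|^2\ge H_j(r)-C\sum_{i,i'}\|X_i^{jl}-X_{i'}^{jl}\|^2,$$

with $C$ independent of $j$, $l$ and $T$.

Substitute this in (23). Since $\mathbf Ew_j(l)^2H_j(r)\ge r_j\mathbf Ev_j(l)^2$, the left side of (23) cancels. Bessel's inequality for $z_i(T)-z_{i'}(T)$ leaves

$$C\sum_{i,i'}\mathbf E\|z_i(T)-z_{i'}(T)\|^2\ge\sum_{k<T}\sum_ir_i(\mathbf Ev_i(k))^2.$$

Suppose the protocol achieves consensus, and let $T\to\infty$. Every agent with $r_i>0$ must have $\mathbf Ev_i(k)=0$ for all $k$. Hence $\mathbf Ez_i(k)=A_u^kz_i(0)$ for every initial state.

If two agents have $r_i>0$, start them at different unstable states. Their means diverge from each other, which contradicts consensus.

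If only $r_j$ is positive, then $j$ is not a root, since otherwise $c=B_u$ would give $H_j(r)=0$. So the trajectory of some agent does not depend on $x_j(0)$. The mean of its unstable part would have to track $A_u^kz_j(0)$ for two different values of $z_j(0)$, which is impossible. ∎

**Corollary 2.** *Let Assumptions 1 and 4 hold. Suppose that $\mathcal G$ is complete, or that it is strongly connected and $n_u=1$. Then mean square consensus is possible if and only if $\rho(\Gamma)<1$, where $\Gamma_{jj}=0$ and*

$$\Gamma_{ji}=\big[\sigma_j^2(M^2-1)-1\big]^+M^{2(\operatorname{dist}(j,i)-1)},\qquad i\ne j.$$

**Proof.** In both cases $W_{\delta_{ji}}=M^{-2(\delta_{ji}-1)}W_1$. Put $Q_j=\sum_{i\ne j}M^{2(\delta_{ji}-1)}r_i$. By (14) and (20),

$$H_j(r)=(M^2-1)\frac{r_jQ_j}{r_j+Q_j}.$$

So (21) is equivalent to $\Gamma r<r$, which has a positive solution exactly when $\rho(\Gamma)<1$. ∎

**Remark 5.** On a complete graph with equal variances, the condition is $\sigma^2(M^2-1)<N/(N-1)$. For two first-order agents this is the static-gain threshold of [9] with uncorrelated noises, so no nonlinear protocol improves on it.

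The noise term in the theorem of [1, Section 5] should be read with $\lambda_i^2$, as its proof indicates. With $\lambda_i$ as printed, it would allow $\sigma^2(M^2-1)<N$ on the complete graph, which Corollary 2 excludes for $N\ge3$.

## 6 Numerical Example

Consider the undirected cycle of six agents used in [1], with variance $1.5$ on each of its twelve links. The sufficient condition of [1], with its optimal scaling factor, is $M^2<4/3$.

Going around the cycle from one end of a link $f$ to the other, the nodes have levels $0,1,2,2,1,0$. For $r=\mathbf 1$, this path has resistance $2M^2+M^4/2$. All links are equivalent, so (12) becomes

$$1.5\,(M^2-1)<2+\frac{2}{M^4+4M^2}.$$

This gives $M_*^2\approx2.419$. The partition into single nodes attains the minimum in (1), and $\tau=\frac{12}{5}\cdot\frac23=1.6$.

Every agent with $M<M_*$ is therefore consensusable, and none with $M^2\ge2.6$ is. At $M^2=2.5$ the first-order agent is not consensusable, while the agent (16) is. Hence no condition on the Mahler measure, the graph and the variances alone can be exact for all agents.

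If the same variance acts on the inputs instead, Corollary 2 gives for first-order agents

$$1.5\,(M^2-1)<1+\frac1{M^4+2M^2+2},$$

with threshold $M^2\approx1.745$.

## 7 Conclusions

We have obtained necessary and sufficient conditions for mean square consensus of single-input agents whose information is relayed at one hop per step. For uncertain links and linear protocols, the limit is set by effective resistances discounted with distance. On undirected and leader-follower graphs, the supremum of the Mahler measures that can be handled is given by spanning tree packing. For uncertain inputs, a corresponding condition is exact over nonlinear protocols too.

When relaying or offsets are unavailable, condition (6) remains necessary, but we have not determined the exact limit. Nonlinear protocols over uncertain links, and measurement rows that vary with the link or with time, also remain open.
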